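# Convergence of the Gosper-type and Ramanujan-type continued fractions for the gamma function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple-correction method refines the gamma function formulas of Gosper and Ramanujan by continued fractions, of which only the first few terms were known. We prove that both fractions exist at every order and converge throughout the half-plane $\operatorname{Re}x>0$, and we find the asymptotic form of the error. At each fixed $x>0$, all sufficiently high convergents turn out to be upper bounds, so the alternation seen at low orders does not persist. We also give two-sided rational bounds that hold at every order for $x>1/4$.

**MSC:** 33B15; 41A21; 30B70; 42C05

**Key words and phrases:** Gamma function, Continued fraction, Multiple-correction, Padé approximant, Riemann–Hilbert problem

## 1 Introduction

Two well-known refinements of Stirling's formula are

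$$\Gamma(x+1)\approx\sqrt{2\pi}\Big(\frac xe\Big)^x\sqrt{x+\tfrac16}\qquad\text{(Gosper [6])},$$

$$\Gamma(x+1)\approx\sqrt{\pi}\Big(\frac xe\Big)^x\Big(8x^3+4x^2+x+\tfrac1{30}\Big)^{1/6}\qquad\text{(Ramanujan [14]; see also [9])}.$$

They belong to one family. Let $\mu(x)=\log\Gamma(x+1)-(x+\frac12)\log x+x-\frac12\log2\pi$ be Binet's function. For an integer $s\ge1$, put

$$E(x)=e^{2s\mu(x)},\qquad G(x)=x^sE(x)=\left(\frac{\Gamma(x+1)}{\sqrt{2\pi}\,(x/e)^x}\right)^{2s}.$$

Stirling's series gives a divergent expansion $G(x)\sim x^s\sum_{k\ge0}g_kx^{-k}$. Its polynomial part $\Pi(x)$ yields Gosper's formula for $s=1$ and Ramanujan's for $s=3$. In these two cases Cao [1] used the multiple-correction method to compute four terms of the formal expansion

$$G(x)\sim\Pi(x)+\mathop{\mathbf K}_{j=0}^{\infty}\frac{\kappa_j}{x+\lambda_j}.\tag{1.1}$$

His computer-assisted inequalities say that the first four convergents lie alternately above and below $G$ for $x\ge1$. The formal theory was developed by Cao, Tanigawa and Zhai [2], who point out that the process must stop if some $\kappa_j$ vanishes. Related expansions are given by Nemes [13].

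This leaves three questions. Does the process continue forever? Does the fraction converge to $G$? Do the inequalities hold at every order? For $\mu$ itself the answers follow from Stieltjes's theory (see [8, 15]). That theory does not apply directly to (1.1): the expansion is not a Stieltjes series, and some of Cao's coefficients are negative.

We answer the three questions as follows.

* If $6\nmid s$, the fraction (1.1) exists with all $\kappa_j\ne0$ (Theorem 1). For $s=1$ all $\kappa_j$ are positive (Theorem 3).
* Its convergents tend to $G$ locally uniformly in $\operatorname{Re}x>0$. The $n$th error is asymptotic to an explicit function of $x$ times $n^{-4x}(\log n)^{-2\lceil s/2\rceil}$ (Theorem 4, our main result). If $6\mid s$, the same holds for the corresponding Padé approximants.
* This error is eventually negative at every fixed $x>0$, so the alternating inequalities fail (Corollary 1). A different sequence of rational functions gives two-sided bounds of every order for $x>s/12$ (Theorem 2).

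The proof passes to $\tanh(s\mu)$, as in Lambert's treatment of the exponential function. We then use the Riemann–Hilbert description of orthogonal polynomials [5] and the steepest descent method [4]. Freud weights such as $e^{-|t|}$ were treated by this method in [11]. Comparison with an exactly solvable weight, in place of local parametrices, was used by Conway and Deift [3].

Throughout, $R_n=P/Q$ denotes the Padé approximant defined by

$$Q\not\equiv0,\qquad \deg Q\le n,\qquad GQ-P=O(x^{-n-1})\quad(x\to+\infty).\tag{1.2}$$

It always exists and is unique as a rational function. When (1.1) exists, $R_n$ is its convergent with $n$ partial quotients, which is the correction of index $k=n-1$ in [1]. The letters $C,c$ denote positive constants independent of $n$.

*Remark 1.* The inequality signs in [1, Theorems 1 and 3] are printed in the wrong direction. At $x=1$ one has $G=1.17600\ldots<R_1=1.17699\ldots$ for $s=1$, and $8G=13.0111\ldots>8R_1=13.0030\ldots$ for $s=3$.

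## 2 A lemma on determinants

**Lemma 1.** *Let $\sum_{k\ge0}g_kz^k=\exp\sum_{k\ge1}\sigma_kz^k/k$, with $\sigma_k\in\mathbb Q$ and $\sigma_1\ne0$. Suppose that for some prime $p$ the $p$-adic valuation of $\sigma_k/\sigma_1^k$ is positive, or infinite, for all $k\ge2$. Then $\det(g_{\nu_i-i+j})\neq0$ for every partition $\nu$.*

*Proof.* Let $m=|\nu|$, and let $d$ be the degree of the character $\chi^\nu$ of the symmetric group $S_m$. By the Jacobi–Trudi and Frobenius formulas [12, I.3, I.7],

$$\det(g_{\nu_i-i+j})=\frac{d\,\sigma_1^m}{m!}\sum_{|\alpha|=m}\frac{|C_\alpha|\,\chi^\nu(\alpha)}{d}\prod_i\frac{\sigma_{\alpha_i}}{\sigma_1^{\alpha_i}},$$

where $C_\alpha$ is the conjugacy class of cycle type $\alpha$. The numbers $|C_\alpha|\chi^\nu(\alpha)/d$ are rational algebraic integers [7, Theorem 3.7], hence integers. The identity class contributes $1$ to the sum, and every other class contributes a term of positive valuation. $\square$

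**Theorem 1.** *If $6\nmid s$, the fraction (1.1) exists and all $\kappa_j$ are nonzero. For every $n$,*

$$G(x)-R_n(x)\sim(-1)^n\kappa_0\cdots\kappa_n\,x^{-2n-1}\qquad(x\to+\infty).$$

*Proof.* By the theory of J-fractions [15, Chapter XI], it suffices to show that no Hankel determinant $\det(g_{s+1+i+j})_{0\le i,j<n}$ vanishes. Up to sign, this is the determinant of Lemma 1 for the partition with $n$ parts equal to $s+n$.

Stirling's series gives $\sigma_{2j}=0$ and $\sigma_{2j-1}=sb_{2j}/j$, where the $b_{2j}$ are the Bernoulli numbers. Choose $p\in\{2,3\}$ not dividing $s$. By the von Staudt–Clausen theorem, $v_p(b_{2j})=-1$. Hence

$$v_p\big(\sigma_{2j-1}/\sigma_1^{2j-1}\big)=2j-2-v_p(j)>0\qquad(j\ge2),$$

and Lemma 1 applies. $\square$

## 3 Inequalities of every order

The reflection formula and the definition of $\mu$ give

$$|E(it)|=(1-e^{-2\pi|t|})^{-s},\qquad \frac1{E(x)}=(2\pi x)^s\,e^{2s(x\log x-x-\log\Gamma(1+x))}.\tag{3.1}$$

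Also $E=1+O(1/|x|)$ at infinity in $|\arg x|\le 3\pi/4$. By the maximum principle, $|E|>1$ for $\operatorname{Re}x\ge0$, $x\neq0$. Therefore

$$F=\tanh(s\mu)=\frac{E-1}{E+1}$$

is analytic in $\operatorname{Re}x>0$ and continuous up to the boundary, with $F(0)=1$ and $F(\infty)=0$. Cauchy's formula gives

$$F(x)=\int_{\mathbb R}\frac{w(t)\,dt}{x-it},\qquad w(t)=\frac{\operatorname{Re}F(it)}\pi=\frac{1-|E(it)|^{-2}}{\pi\,|1+1/E(it)|^2}.\tag{3.2}$$

The weight $w$ is even, positive and $O(e^{-2\pi|t|})$. Its moments are rational, because the expansion of $F$ has rational coefficients.

Let $q_n$ be the monic polynomials for which the $q_n(it)$ are orthogonal with respect to $w$. Put

$$r_n(x)=\int_{\mathbb R}\frac{q_n(it)w(t)}{x-it}\,dt\qquad(\operatorname{Re}x\ne0).$$

For $\operatorname{Re}x>0$ we have $r_n=q_nF-p_n$ with a polynomial $p_n$. The sequences $q_n$ and $p_n$ satisfy

$$y_{n+1}=xy_n+\beta_ny_{n-1}\qquad(n\ge1),\tag{3.3}$$

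with positive rational $\beta_n$. Here $q_0=1$, $q_1=x$, $p_0=0$ and $p_1=\beta_0=s/12$. Orthogonality gives

$$r_n(x)\sim(-1)^n\beta_0\cdots\beta_n\,x^{-n-1}\quad(x\to\infty),\qquad q_j(x)r_k(x)=\int_{\mathbb R}\frac{q_j(it)q_k(it)w(t)}{x-it}\,dt\quad(j\le k).\tag{3.4}$$

Set $A_n=q_n+p_n$ and $B_n=q_n-p_n$. Then, in the right half-plane,

$$EB_n-A_n=(1+E)\,r_n,\qquad B_n=r_n+\frac{2q_n}{1+E}.\tag{3.5}$$

**Theorem 2.** *For all $s\ge1$, $j\ge0$ and $x>s/12$,*

$$x^s\frac{A_{2j}(x)}{B_{2j}(x)}<G(x)<x^s\frac{A_{2j+1}(x)}{B_{2j+1}(x)}.$$

*Proof.* For $x>0$, formula (3.4) with $j=k=n$ shows that $F-p_n/q_n=r_n/q_n$ has the sign $(-1)^n$. By (3.3), $p_n/q_n$ is a convergent of $\beta_0/(x+\beta_1/(x+\cdots))$. So $0\le p_n/q_n\le\beta_0/x<1$. Now apply the increasing map $y\mapsto x^s(1+y)/(1-y)$. $\square$

Both bounds tend to $G(x)$, by (4.4) below. In Gosper's case the numbers $\beta_n$ also give the coefficients of (1.1) explicitly.

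**Theorem 3.** *Let $s=1$, $\gamma_0=1/12$ and $\gamma_n=\beta_n/\gamma_{n-1}$. Then*

$$\kappa_0=2\gamma_0^2,\qquad\kappa_n=\gamma_n^2\quad(n\ge1),\qquad\lambda_n=\gamma_{n+1}-\gamma_n\quad(n\ge0).$$

*Proof.* By (3.3) and induction, $B_{n+1}(0)=-\gamma_nB_n(0)$. So $Q_n=(B_{n+1}+\gamma_nB_n)/x$ is a monic polynomial of degree $n$. By (3.4) and (3.5), it satisfies (1.2) with $P_n=A_{n+1}+\gamma_nA_n$.

For any solution of (3.3), put $z_n=y_{n+1}+\gamma_ny_n$. Then $xy_{n+1}=z_{n+1}-\gamma_{n+1}z_n$, and hence

$$z_{n+1}=(x+\gamma_{n+1}-\gamma_n)z_n+\gamma_n^2z_{n-1}\qquad(n\ge1).$$

The initial values are $Q_0=1$, $P_0=x+\frac16$, $Q_1=x+\gamma_1-\gamma_0$ and $P_1=Q_1P_0+2\gamma_0^2$. This identifies the fraction. $\square$

For example, $\gamma_1=77/180$ gives Cao's values $\lambda_0=31/90$ and $\kappa_1=5929/32400$.

## 4 An asymptotic lemma

Define

$$h(t)=\frac{1-(1-e^{-2\pi|t|})^{2s}}s\cosh2\pi t,\qquad \Delta(x)=\exp\left(\frac1{2\pi}\int_{\mathbb R}\frac{\log h(t)}{x-it}\,dt\right)\quad(\operatorname{Re}x>0).\tag{4.1}$$

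The function $\log h$ is even and of class $C^{2s}$, with Lipschitz last derivative. It decays exponentially together with these derivatives. So $\Delta$ is of class $C^{2s,1/2}$ up to the imaginary axis, $|\Delta(it)|^2=h(t)$, and $\Delta=1+O(1/|x|)$ at infinity. Also $\Delta(x)>0$ for $x>0$. By (3.1) and (3.2),

$$w(t)=w_0(t)D(it)D(-it),\qquad\text{where}\quad w_0(t)=\frac{s}{4\pi\cosh2\pi t},\quad D=\frac{2\Delta}{1+1/E}.$$

Put

$$\tau_n=-\frac{r_n}{r_{n-1}},\qquad L=4\log(2n),\qquad\vartheta=2s(2\pi)^s,\qquad\varepsilon_n=(-1)^{n+s+1}\,2\vartheta L^{-s-1}.$$

**Lemma 2.** *There are numbers $c_n>0$ and $f_{n,j}$, with $f_{n,j}\to(-1)^j(s-j)!$ for $0\le j<s$, such that for each large $n$*

$$\tau_n(x)=c_n\Big(1+\varepsilon_n\sum_{j=0}^{s-1}f_{n,j}(Lx)^j\Big)+O(x^s)\qquad(x\downarrow0).\tag{4.2}$$

*Moreover, as $n\to\infty$, uniformly on compact subsets of $\operatorname{Re}x>0$,*

$$\tau_n(x)=c_n\big(1+o(|\varepsilon_n|)\big),\qquad \frac{q_n(x)}{q_{n-1}(x)}=c_n(1+o(1)),\tag{4.3}$$

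$$\frac{r_{n-1}(x)}{q_{n-1}(x)}=(-1)^{n-1}\frac s{2\pi}D(x)^2\,\Gamma(2x+\tfrac12)^2\,(2n)^{-4x}(1+o(1)).\tag{4.4}$$

*Proof.* Fix a compact set $\Omega$ in the right half-plane. Choose $x_0>0$ and $0<\delta<\pi/(32s)$ so that $\operatorname{Re}x>2x_0$ and $|\arg x|<\pi/2-2\delta$ on $\Omega$. Let $S$ be the double sector of points whose argument is within $\delta$ of $\pm\pi/2$.

**Step 1. The phase of $D$.** On the imaginary axis let $\rho(x)=D(x)/D(-x)$. Regard $h$ as a function of $x=it$, and continue it into the two halves of $S$ by replacing $e^{-2\pi|t|}$ with $e^{\pm2\pi ix}$. If $\delta$ is small enough, $h(x)$ and $1+1/E(\pm x)$ are bounded away from zero in $S$. So $\rho$ continues analytically to $S$ by

$$\frac1{\rho(x)}=\frac{\Delta(-x)^2}{h(x)}\cdot\frac{1+1/E(x)}{1+1/E(-x)}\quad(\operatorname{Re}x\le0),\qquad\rho(x)\rho(-x)=1.$$

Both $\rho$ and $1/\rho$ are bounded in $S$, and $|\rho-1|\le C/|x|$.

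The two branches of $h$ have the same Taylor polynomial of degree $2s\ge s+1$ at $0$. By (3.1), the first non-analytic term of $1/E$ is $\vartheta x^{s+1}\log x$. Hence there is a polynomial $\psi$ such that, near $0$ in the left half of $S$,

$$\frac1{\rho(x)}-1=\psi(x)+\vartheta\big(x^{s+1}\log x-(-x)^{s+1}\log(-x)\big)+O(|x|^{s+3/2}).\tag{4.5}$$

In the right half of $S$ it follows that $\rho(x)-1=\psi(-x)+O(|x|^{s+1}\log(1/|x|))$.

**Step 2. The comparison weight.** The weight $w_0$ is a Meixner–Pollaczek weight [10, §9.7]. Denote its monic polynomials and functions of the second kind by $q_n^0$ and $r_n^0$. They satisfy (3.3) with $\beta_n=n^2/16$ for $n\geq1$. Write

$$q_n^0=\frac{n!}{4^n}u_n,\qquad r_n^0=(-1)^n\frac{n!}{4^n}\frac s{2\pi}v_n\qquad(\operatorname{Re}x>0).$$

Then

$$\sum_{n\ge0}u_nz^n=(1-z)^{-2x-\frac12}(1+z)^{2x-\frac12},\qquad v_n(x)=\int_0^1z^n(1-z)^{2x-\frac12}(1+z)^{-2x-\frac12}\,dz.$$

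The second formula follows for $n=0$ from the Fourier transform of $w_0$, and then for all $n$ from the recurrence. Watson's lemma and Darboux's method give

$$v_n=\Gamma(2x+\tfrac12)(2n)^{-2x-\frac12}\big(1+O(1/n)\big),\qquad u_n\sim\frac{(2n)^{2x-\frac12}}{\Gamma(2x+\frac12)},\tag{4.6}$$

locally uniformly in $\operatorname{Re}x>-1/4$ and $\operatorname{Re}x>0$, respectively. With $\xi=\operatorname{Re}x>0$, we also have

$$|v_n|\le\min\big\{\tfrac\pi2,\ \Gamma(2\xi+\tfrac12)\,n^{-2\xi-\frac12}\big\},\qquad u_nv_{n-1}+u_{n-1}v_n=\frac1n,\qquad|u_jv_k|\le\frac1{4\xi}\quad(j\le k).\tag{4.7}$$

These follow from the beta integral, the recurrence, and the Cauchy–Schwarz inequality in (3.4), respectively. Values in the left half-plane are obtained from $q_n^0(-x)=(-1)^nq_n^0(x)$ and $r^0_n(-x)=(-1)^{n+1}r^0_n(x)$.

**Step 3. A Riemann–Hilbert problem.** Off the imaginary axis, put

$$Y=\begin{pmatrix}q_n&r_n\\q_{n-1}&r_{n-1}\end{pmatrix},\qquad Y_0=\operatorname{diag}\Big(\frac{4^n}{n!},\frac{4^{n-1}}{(n-1)!}\Big)\begin{pmatrix}q^0_n&r^0_n\\q^0_{n-1}&r^0_{n-1}\end{pmatrix}.$$

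By (4.7), $\det Y_0=(-1)^{n-1}s/(2\pi n)$. Define

$$Z=C_n^{-1}\,Y\operatorname{diag}\big(D(\pm x),1/D(\pm x)\big)\qquad(\pm\operatorname{Re}x>0).$$

By (3.4), the constant positive diagonal matrix $C_n$ can be chosen so that $ZY_0^{-1}=I+O(1/x)$ at infinity. This holds up to the axis, since both weights are analytic and exponentially small in $S$. Let $c_n$ be the ratio of the first diagonal entry of $C_n$ to the second.

Put $W(x)=s/(2\cos2\pi x)$. Its value at $it$ is $2\pi w_0(t)$, and $1/W$ is entire. The boundary values from the right and the left satisfy

$$Y_{0,R}=Y_{0,L}\begin{pmatrix}1&W\\0&1\end{pmatrix},\qquad Z_R=Z_L\begin{pmatrix}\rho&W\\0&1/\rho\end{pmatrix}.$$

In $S$, define

$$X=n^{3/4},\qquad\chi(x)=\exp\big(-(x/X)^{8s}\big),\qquad a=1+(1-\chi)(\rho-1).$$

Then

$$|a-1|\le C|x|^{-1}\min\{1,|x/X|^{8s}\}\le C/X.$$

Direct multiplication shows that

$$\begin{pmatrix}\rho&W\\0&1/\rho\end{pmatrix}=H_L\begin{pmatrix}1&W\\0&1\end{pmatrix}H_R,\qquad H_L=\begin{pmatrix}1&0\\ \frac{\chi(1/\rho-1)}{aW}&\frac1a\end{pmatrix},\quad H_R=\begin{pmatrix}a&0\\ \frac{\chi(\rho-1)}W&1\end{pmatrix}.$$

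Define a piecewise analytic matrix $H$ as follows.

* In the left and right halves of $S$, let $H=H_L$ and $H=H_R^{-1}$, respectively.
* In the left and right triangles that make up $\{|\operatorname{Re}x|<x_0\}\setminus S$, let $H$ be unit lower triangular, with lower entry $\psi(x)/W$ and $-\psi(-x)/W$, respectively.
* Elsewhere let $H=I$.

Then $M=ZHY_0^{-1}$ has no jump on the imaginary axis. It is bounded, and equals $I+O(1/x)$ at infinity. It is analytic off the contour $\Sigma$ formed by the four boundary rays of $S$ and the two vertical sides of the triangles. Orient all of these upward. Then

$$M_+=M_-J,\qquad J=Y_0H_-^{-1}H_+Y_0^{-1}.$$

The contour $\Sigma$ does not depend on $n$.

**Step 4. The size of the jump.** The matrix $H_-^{-1}H_+$ is lower triangular, with diagonal entries $1+O(|a-1|)$. Write its lower entry as $g/W$. Accordingly

$$J-I=J_1+gT,\qquad T=Y_0\begin{pmatrix}0&0\\1/W&0\end{pmatrix}Y_0^{-1},$$

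where $J_1$ comes from the diagonal and vanishes on the vertical sides. On the rays, (4.7) gives

$$\|J_1\|\le C|a-1|\,(1+n/|x|)\le Cn^{-1/2}\min\{|x/X|^{8s-2},\,X/|x|\}.\tag{4.8}$$

The matrix $T$ is explicit:

$$T(x)=\frac{(-1)^nn\cos2\pi x}{\pi}\times\begin{cases}(v_n,\,-v_{n-1})^{\mathsf T}(v_{n-1},\,v_n)&\text{evaluated at }x,\quad\operatorname{Re}x>0,\\-(v_n,\,v_{n-1})^{\mathsf T}(v_{n-1},\,-v_n)&\text{evaluated at }-x,\quad\operatorname{Re}x<0.\end{cases}\tag{4.9}$$

We claim that

$$\|gT\|\le Cn^{-c}e^{-|x|}\qquad(x\in\Sigma,\ |\operatorname{Re}x|\ge x_0).\tag{4.10}$$

On the vertical sides this follows from (4.6). On the rays $g=O(|\chi|)$ and $|\operatorname{Re}x|=|x|\sin\delta$, so (4.7) gives

$$e^{|x|}\|T\|\le C\big(C(1+|x|)/n\big)^{4|\operatorname{Re}x|}.$$

This proves (4.10) for $|x|\le\eta n$ with a small fixed $\eta$; treat $|x|\le\sqrt n$ and $|x|\ge\sqrt n$ separately. For $|x|\ge\eta n$ and large $n$, we have $\|T\|\le Cne^{2\pi|x|}$ and $|\chi|\le e^{-10|x|}$. So (4.10) holds there too.

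On the four remaining segments, which meet at $0$, formulas (4.5) and (4.6) give

$$\|gT\|\le C|x|^{s+1}\log(2+1/|x|)\,e^{-cL|x|}.\tag{4.11}$$

We need more precise information about $gT$ applied to one vector. Let $e=(1,-1)^{\mathsf T}$ and $e'=(1,1)^{\mathsf T}$. On the two right segments, $Te=O(1/n)$ by (4.6) and (4.9). On the two left segments, $g=a\psi-\chi(1/\rho-1)$, and

$$Te=(-1)^{n-1}e^{Lx}\big(e'+O(|x|+1/n)\big).$$

Hence on the left segments

$$gTe=(-1)^n\vartheta\big(x^{s+1}\log x-(-x)^{s+1}\log(-x)\big)e^{Lx}e'+O\Big(|x|^{s+3/2}e^{-cL|x|}+\frac{|x|^{s+1/2}}n\Big).\tag{4.12}$$

**Step 5. Conclusion.** By (4.8), (4.10) and (4.11),

$$\|J-I\|_\infty\to0,\qquad\|J-I\|_2=O(L^{-s-3/2}\log L).$$

The Cauchy boundary operator is bounded on $L^2(\Sigma)$. The usual Neumann series argument [4, §7.5] therefore gives

$$M(x)=I+\frac1{2\pi i}\int_\Sigma\frac{M_-(\zeta)(J(\zeta)-I)}{\zeta-x}\,d\zeta,\qquad\|M_--I\|_2=O(L^{-s-3/2}\log L).\tag{4.13}$$

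In particular,

$$M=I+O(L^{-s-2}\log L)\qquad\text{on }\Omega.\tag{4.14}$$

Since $(J-I)\zeta^{-s-1}\in L^2(\Sigma)$, formula (4.13) also gives $M(x)=I+\sum_{j<s}M_jx^j+O(x^s)$ as $x\downarrow0$, where

$$M_j=\frac1{2\pi i}\int_\Sigma M_-(J-I)\,\zeta^{-j-1}\,d\zeta=O(L^{j-s-1}\log L).$$

By the Cauch–Schwarz inequality, replacing $M_-$ by $I$ changes this integral by $O(L^{j-2s-2}\log^2L)$. After this replacement, only the main term of (4.12) contributes to $M_je$ beyond $o(L^{j-s-1})$.

Extend that integral to the two full left rays, and collapse them onto the negative axis. The term with $\log(-\zeta)$ is analytic between the rays and contributes nothing. The other term gives

$$\frac1{2\pi i}\int\zeta^{s-j}\log\zeta\;e^{L\zeta}\,d\zeta=-\int_0^\infty(-u)^{s-j}e^{-Lu}\,du.$$

Therefore

$$M_je=\tfrac12\varepsilon_nL^j\big((-1)^j(s-j)!\,e'+o(1)\big).\tag{4.15}$$

In the right triangle and on $\Omega$, multiplication by $H$ does not change the second column. So in both places

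$$\binom{r_n}{r_{n-1}}=(-1)^n\frac s{2\pi}\,D\,C_nM\binom{v_n}{-v_{n-1}}.\tag{4.16}$$

On $\Omega$ we also have

$$D\binom{q_n}{q_{n-1}}=C_nM\binom{u_n}{u_{n-1}}.\tag{4.17}$$

By (4.6), $v_n/v_{n-1}=1+O(1/n)$ on $\Omega$ and on a fixed complex neighbourhood of $0$. Now take the ratio of the two components of (4.16). In the coefficient of $x^j$, products of two or more of the $M_i$ contribute only $O(L^{j-2s-2}\log^2L)$. Hence (4.15) gives (4.2). Finally, (4.3) and (4.4) follow from (4.6), (4.14), (4.16) and (4.17). $\square$

## 5 Convergence of the continued fractions

**Theorem 4.** *Let $s\ge1$ be an integer, let $\ell=\lceil s/2\rceil$, and let $\Delta$ be given by (4.1). On each compact subset of $\operatorname{Re}x>0$, the approximants $R_n$ have no poles for large $n$, and uniformly*

$$G(x)-R_n(x)=-\frac{K_s\,\big(G(x)\,\Delta(x)\,\Gamma(2x+\frac12)\big)^2}{x^{2\ell-1}\,(2n)^{4x}\,(4\log n)^{2\ell}}\,\big(1+o(1)\big),\tag{5.1}$$

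*where $K_s=4s^2(2\pi)^{s-1}(\ell-1)!\,\ell!$. In particular, if $6\nmid s$, the continued fraction (1.1) converges to $G$ throughout the right half-plane.*

*Proof.* Put $m=s-\ell$ and $N=n+m+1$. Note that $m\ge\ell-1$. In this proof $L$ means $4\log(2N)$.

We first reduce (1.2) to an approximation problem at the origin. Suppose that polynomials $U,V$ satisfy

$$\deg U\le\ell-1,\qquad\deg V\le m,\qquad U\tau_N-V=O(x^s)\quad(x\downarrow0).\tag{5.2}$$

By (3.1) and (3.5), $B_k=r_k+O(x^s)$ as $x\downarrow0$. So $x^s$ divides $UB_N+VB_{N-1}$. Define

$$Q=x^{-s}(UB_N+VB_{N-1}),\qquad P=UA_N+VA_{N-1}.$$

Then $\deg Q\le n$. By (3.4) and (3.5),

$$GQ-P=(1+E)(Ur_N+Vr_{N-1})=O(x^{-n-1})\qquad(x\to+\infty).$$

Provided that $Q\not\equiv0$, it follows that $R_n=P/Q$ and

$$G-R_n=x^s(1+E)\,\frac{r_{N-1}}{B_{N-1}}\cdot\frac{V/U-\tau_N}{V/U+B_N/B_{N-1}}.\tag{5.3}$$

To solve (5.2), let $f_N(y)=\sum_{j<s}f_{N,j}y^j$. We seek a monic $U_N$ of degree $\ell-1$ and a polynomial $V_N$ of degree at most $m$ such that

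$$f_NU_N-V_N=O(y^s).$$

The coefficients of $y^{m+1},\dots,y^{s-1}$ give $\ell-1$ linear equations for $U_N$. Since $f_{N,j}\to(-1)^j\int_0^\infty u^{s-j}e^{-u}du$, the limiting system is

$$\int_0^\infty U_\infty(-u)\,u^k e^{-u}\,du=0\qquad(1\le k\le\ell-1).$$

This system is nonsingular. Its solution is characterized by the fact that $(-1)^{\ell-1}U_\infty(-u)$ is the monic Laguerre polynomial for the weight $ue^{-u}$. Thus $U_N$ and $V_N$ exist for large $N$, and their coefficients converge. The coefficient of $y^m$ in $V_N$ tends to

$$(-1)^m\int_0^\infty U_\infty(-u)\,u^\ell e^{-u}\,du=(-1)^{s-1}(\ell-1)!\,\ell!.$$

By (4.2), the polynomials

$$U(x)=U_N(Lx),\qquad V(x)=c_N\big(U_N(Lx)+\varepsilon_NV_N(Lx)\big)$$

satisfy (5.2). On a compact subset of the right half-plane, $|Lx|\to\infty$ uniformly. Hence $U$ has no zeros there for large $N$, and

$$\frac VU=c_N\Big(1+(-1)^{s-1}(\ell-1)!\,\ell!\;\varepsilon_N(Lx)^{s-2\ell+1}(1+o(1))\Big).$$

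The exponent $s-2\ell+1$ is $0$ or $1$. So $V/U\sim c_N$, and (4.3) gives

$$\frac VU-\tau_N\sim(-1)^N\,2c_N\vartheta\,(\ell-1)!\,\ell!\;L^{-2\ell}x^{s-2\ell+1}.\tag{5.4}$$

By (3.5) and (4.4), $B_k\sim2q_k/(1+E)$ as $k\to\infty$. Then (4.3) shows that

$$V/U+B_N/B_{N-1}\sim2c_N.$$

In particular $Q$ has no zeros on the compact set, which justifies (5.3). Also, since $(1+E)D=2E\Delta$, formula (4.4) gives

$$(1+E)\frac{r_{N-1}}{B_{N-1}}\sim(-1)^{N-1}\frac s\pi\,E^2\Delta^2\,\Gamma(2x+\tfrac12)^2(2N)^{-4x}.\tag{5.5}$$

Insert (5.4) and (5.5) into (5.3). Since $N/n\to1$ and $s\vartheta/\pi=4s^2(2\pi)^{s-1}$, we obtain (5.1). The last assertion follows from Theorem 1. $\square$

For Gosper's formula $K_1=4$, and the error has order $n^{-4x}(\log n)^{-2}$. For Ramanujan's formula $K_3=288\pi^2$, and the order is $n^{-4x}(\log n)^{-4}$. In particular, for every $x>0$,

$$\Gamma(x+1)=\sqrt\pi\Big(\frac xe\Big)^x\left(8x^3+4x^2+x+\frac1{30}-\cfrac{11/240}{x+\dfrac{79}{154}+\cfrac{459733/711480}{x-\dfrac{1455925}{70798882}+\ddots}}\right)^{1/6}.$$

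The displayed coefficients are those computed in [1].

**Corollary 1.** *Let $s\ge1$, and let $[a,b]\subset(0,\infty)$. For all sufficiently large $n$, of either parity,*

$$\Gamma(x+1)<\sqrt{2\pi}\Big(\frac xe\Big)^xR_n(x)^{1/(2s)}\qquad(a\le x\le b).$$

*Consequently, neither for Gosper's fraction nor for Ramanujan's is there any $x>0$ at which the convergents of all orders lie alternately above and below $G(x)$.*

*Proof.* The main term of (5.1) is negative for $x>0$. $\square$

*Remark 2.* For $s=1$ and each fixed even $n$, Theorems 1 and 3 show that $R_n(x)<G(x)$ for large $x$. By Corollary 1, the point beyond which this lower bound holds tends to infinity with $n$. The proof traces the failure to the term $x^{s+1}\log x$ in (3.1), which comes from the factor $x^x$ in Stirling's formula. We have not computed the first order at which the alternation fails.
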